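# Robust newsvendor problems: sharp closed-form bounds for discrete unimodal demands

Claude

*Autonomous unpublished manuscript*

**Abstract** For a demand on $\{0,\dots,n\}$ with known mean and variance, the worst-case expected profit of a newsvendor is available in closed form. Ninh, Hu and Allen (2019) left open the corresponding bound for unimodal demand. We derive it for positive variance and integer order quantities. When the mode is unknown, the sharp bound is a formula in square roots and integer parts. It strictly exceeds the unrestricted bound at every order $1,\dots,n-1$ whenever the standard deviation is above $3/2$. When the mode is prescribed, the sharp bound is obtained by comparing at most 26 explicit terms, whatever the value of $n$. For a prescribed mode and any number $m<n$ of moments, at most $n+5$ distributions suffice to attain the sharp lower and upper bounds at all real order quantities.

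**Keywords** Discrete moment · Newsvendor problems · Stop-loss · Unimodality · Shape information

## 1 Introduction

A newsvendor buys stock before seeing demand, and loses money both on leftovers and on shortages. If the demand distribution is known, the best order is one of its quantiles. Often, however, only a few moments can be trusted. Scarf (1958) proposed maximizing the smallest expected profit consistent with the mean and variance, and solved this *maximin* problem explicitly; see also Gallego and Moon (1993).

Demand is usually counted in whole units, and the inner problem is then a *discrete moment problem* (DMP) in the sense of Prékopa (1990). Courtois and Denuit (2009) found the mean–variance bounds on the expected stop-loss of an integer-valued variable. Ninh, Hu and Allen (2019, Theorem 1) gave the worst-case newsvendor profit on $\{0,\dots,n\}$ in closed form. Their worst cases typically consist of two separated clusters, which a retailer may well be able to exclude. In their final section they point out that no closed-form stop-loss bound is known under unimodality constraints.

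For continuous demand such bounds exist. De Vylder and Goovaerts (1983) treat a known range, mean, variance and mode. Li et al. (2018) and Bernard et al. (2020) bound tail risk measures with the mode unspecified, and Popescu (2005) gives semidefinite formulations. A unimodal distribution in those works has at most one atom, so they do not give the sharp bounds on a lattice. In the discrete case, Subasi et al. (2009) handle a known mode by linear programming and a relaxation. Denuit et al. (1999) and Kacem et al. (2015) construct extrema for nonincreasing probabilities in convex-type orders. Chen et al. (2021) obtain structural results and algorithms under log-concavity. To our knowledge, none of these gives a formula for the unimodal stop-loss problem with a fixed variance.

This paper supplies such formulas, with no constraint relaxed. Theorem 1 uses the same data as the theorem of Ninh et al., together with the sole assumption that demand is unimodal. Theorem 2 covers a prescribed mode. Theorem 3 describes the extremal distributions for a prescribed mode and any number of moments.

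Several ingredients are classical. Passing to differences of probabilities is the discrete form of Khinchine's representation (see Keilson and Gerber 1971). Working with dual feasible bases follows Prékopa. The sign counting behind Theorem 3 adapts the Markov–Krein theory of canonical representations (Karlin and Studden 1966). Our worst cases in Theorem 1 are lattice versions of the uniform law with an atom at one end, familiar from Gauss-type inequalities (Ion et al. 2022).

Section 2 sets up the model. Section 3 determines the basis structures and proves the bounds. Section 4 works through an example, and Sect. 5 lists remaining questions.

## 2 Modeling and preliminaries

### 2.1 Discrete moment problems with a mode

Let $X$ take values in $\{0,\dots,n\}$, $n\ge2$, with probabilities $x_k$ and known moments $\mu_r=E[X^r]$ for $r\le m$, where $m\le n$. We say that $X$ *has mode* $M$ if
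$$x_0\le\dots\le x_M\ge\dots\ge x_n,$$
and that it is *unimodal* if it has some mode.

Put $N=n+1$, $T=\{0,\dots,N\}$ and $x_{-1}=x_N=0$. We represent the distribution by its steps $y_t=x_{t-1}-x_t$, $t\in T$. For any function $G$,
$$\sum_{t\in T}y_tG(t)=E[G(X+1)-G(X)].\tag{1}$$
For a polynomial $P$ of degree at most $m+1$, the right side is determined by the known moments, and we denote it by $L(P)$.

Let $\varepsilon_t=-1$ for $t\le M$ and $\varepsilon_t=1$ for $t>M$. The distributions with the given moments and mode $M$ correspond exactly to the solutions of
$$\sum_t y_tP(t)=L(P)\quad(\deg P\le m+1),\qquad \varepsilon_ty_t\ge0\quad(t\in T).\tag{2}$$
Nonnegativity is automatic, because $x_k=-\sum_{t\le k}y_t=\sum_{t>k}y_t$.

Consider maximizing $\sum y_tF(t)$ subject to (2). A polynomial $P$ of degree at most $m+1$ is *dual feasible* if $\varepsilon_t(P(t)-F(t))\ge0$ on $T$. Its *contacts* are the points of $T$ where $P=F$. A *basis* is a set of $m+2$ points of $T$. It is dual feasible if the polynomial interpolating $F$ on it is dual feasible.

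We use two standard facts of linear programming. A feasible $y$ is optimal if and only if it is supported on the contacts of a dual feasible polynomial. Moreover, if (2) is feasible, some optimal $y$ is supported on a dual feasible basis.

### 2.2 Distribution-free newsvendor problem

With unit price $p>0$, unit cost $c$ and $\mu=\mu_1$, the expected profit of an order $q$ is $p\mu-cq-pE[(X-q)_+]$. Let $V_M(q)$ be the maximum of $E[(X-q)_+]$ subject to (2), and let $V(q)$ be its maximum over all unimodal distributions with the given moments. The worst-case profits are
$$\Pi_M(q)=p\mu-cq-pV_M(q),\qquad \Pi(q)=p\mu-cq-pV(q).$$
We always assume that the class of distributions in question is nonempty.

By (1), the objective is $\sum y_tF(t)$ with $F(t)=\sum_{0\le k<t}(k-q)_+$. For integer $q\ge0$,
$$F(t)=0\quad(t\le q+1),\qquad F(t)=\tilde F(t):=\tfrac12(t-q)(t-q-1)\quad(t\ge q).$$

*Reflection* replaces $X,\mu,q,M$ by $n-X,\ n-\mu,\ n-q,\ n-M$. It preserves the variance and the maximizers, since
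$$E[(X-q)_+]=\mu-q+E[((n-X)-(n-q))_+].\tag{3}$$
For integer $q$, it sends a dual feasible $P$ to the dual feasible polynomial $t\mapsto(\tilde F-P)(N-t)$, and each contact $t$ to $N-t$. Reflection therefore reduces the case $M>q$ to the case $M\le q$.

## 3 Decision-making with discrete moments and unimodality

In Sects. 3.1 and 3.2 we take $m=2$, a variance $\sigma^2>0$, and an integer $q$ with $1\le q\le n-1$. The expected shortages at $q=0$ and $q=n$ are simply $\mu$ and $0$.

### 3.1 Discrete moment bounds

We begin with some identities. Put
$$\Lambda(b_1,b_2,b_3)=L\Big(\prod_{r=1}^3(t-b_r)\Big)=3\mu_2+3\mu+1-(2\mu+1)\sum_r b_r+\sum_{r<s}b_rb_s .$$
The equations in (2) have exactly one solution supported on four given integers. If $t$ is one of them and $b_1,b_2,b_3$ are the others, then
$$y_t=\frac{\Lambda(b_1,b_2,b_3)}{(t-b_1)(t-b_2)(t-b_3)}.\tag{4}$$

For integer $i$, let $d_i=\mu-i$ and
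$$S_i=E[(X-i)(X-i-1)]=\sigma^2+d_i(d_i-1)\ge0.$$
Define
$$v(i)=i+2+\frac{3S_i}{2d_i}=\mu+\frac12+\frac{d_i}{2}+\frac{3\sigma^2}{2d_i}\quad(i<\mu),\qquad v(i)=\infty\quad(i\ge\mu).$$
As a function of $i<\mu$, $v$ is convex, and it increases where $d_i^2\le3\sigma^2$. We have $L((t-i)(t-i-1))=2d_i$ and
$$\Lambda(i,i+1,t)=3S_i-2d_i(t-i-2),\quad\text{which equals } 2d_i(v(i)-t)\text{ if } i<\mu.\tag{5}$$

Evaluating $L$ gives two properties of any $y$ that satisfies (2).

**(P1)** If $y_t=0$ for $t<i$ and $y_t\ge0$ for $t\ge i+2$, then $i<\mu$, and the numbers $(t-i)(t-i-1)y_t/(2d_i)$ form a probability vector with mean $v(i)$.

**(P2)** If $e\in\{M,M+1\}$, then $\lambda_t=(t-e)y_t$ is a probability vector with mean $\alpha_e=2\mu+1-e$ and variance $s_e^2=3\sigma^2-d_e(d_e+1)$. In particular, $3\sigma^2\ge d_e(d_e+1)$.

For real $e<q+2$, real $u\le q$ and integer $t\ge q+2$, let
$$g_{e,u}(t)=\frac{F(t)}{(t-e)(t-u)(t-u-1)}.$$
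Write $z=t-q$ and $a=q-u$. Clearing denominators shows that $g_{e,u}(t+1)-g_{e,u}(t)$ has the sign of
$$(2q-2e+1)a+1-z(z-a).\tag{6}$$
For integer $e\le q+1$, the smaller root of (6) in $z$ is at most $1$. The sign is then that of $J_e(u)-t$, where
$$J_e(u)=q+\tfrac12\Big(a+\sqrt{a^2+4(2q-2e+1)a+4}\Big).$$
If $e\le q$, the square root has derivative at least $1$ in $a$. If $e=q+1$, then $J_e(u)=q+\max(1,a-1)$. Hence $J_e(q)=q+1$, $J_e$ is nonincreasing, and
$$J_e(u-1)\ge J_e(u)+1\quad\text{unless } e=q+1\text{ and }u>q-2.\tag{7}$$
In the exceptional case $J_e(u)=q+1$.

**Lemma 1** *Let $M\le q$, and let $P$ be dual feasible with at least four contacts. Then $P$ is a cubic with positive leading coefficient, and its contacts in $[q+2,N]$ are one point or two consecutive points. Every dual feasible basis with an element at most $M$ has one of the forms*

- (A) $\{e,i,i+1,t\}$,
- (B) $\{e,i,j,j+1\}$,
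- (C) $\{i,i+1,j,j+1\}$ *with* $i+1<M$.

*Here $e\in\{M,M+1\}$, $t,j\ge q+2$, and the remaining elements are at most $q+1$.*

*Proof* Since $P(N)\ge F(N)>0$, the polynomial $P$ is nonzero. It therefore has at most three contacts in $[0,q+1]$, and at least one in $[q+2,N]$.

The polynomial $P-\tilde F$ is negative at $0$ and nonnegative at $q+1,\dots,N$. It has a root in $(0,q+1]$, so $P$ has at most two contacts in $[q+2,N]$. If there are two, then $P-\tilde F$ is a cubic with positive leading coefficient and is negative between them, so they are consecutive. If there is one, then $P$ has three roots below $N$ and $P(N)>0$, so the leading coefficient is again positive.

Suppose $P$ has integer roots $b_1<b_2<b_3$ in $[0,q+1]$. Dual feasibility gives $b_1\le M+1$ and $b_3\ge M$. It also forces the integers in $(b_1,b_2)$ to exceed $M$, and those in $(b_2,b_3)$ to be at most $M$. There are three possibilities.

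- If $b_2>b_1+1$, then $b_1\in\{M,M+1\}$ and $b_3=b_2+1$.
- If $b_3>b_2+1$, then $b_3\in\{M,M+1\}$ and $b_2=b_1+1$.
- If the roots are consecutive, then $b_1$ or $b_3$ belongs to $\{M,M+1\}$.

In each case the roots have the form $\{e,i,i+1\}$, which gives (A).

Now let a basis have exactly two elements $b_1<b_2$ in $[0,q+1]$, with $b_1\le M$. If one of them is $M$ or $M+1$, we have (B). Otherwise $b_1<M$, and the third root $r$ of $P$ lies in $[M,M+1]$. If $b_2>M+1$, then $P(M)\le0$ would force $r=M$, while $P(M+1)\ge0$ would force $r=M+1$. Thus $b_2<M$. As $P>0$ on $(b_1,b_2)$, we get $b_2=b_1+1$, which is (C). □

With the mode unknown, the feasible set is not convex. The optimal supports nevertheless become simpler.

**Lemma 2** *After a reflection if necessary, $V(q)$ is attained by a vector $y$ of one of the following forms, where $0\le\ell\le q-1$.*

- (a) *The mode is $\ell$, and the support lies in $\{\ell,\ell+1,j,j+1\}$, where either $j=3q-2\ell$, or $\ell=0$ and $j\ge3q$.*
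- (b) *The mode is $\ell$ or $\ell+1$, and the support lies in $\{\ell,\ell+1,\ell+2,j-1,j\}$, where $j=3q-2\ell\le N$.*
- (c) *The mode is $\ell$ or $\ell+1$, the support lies in $\{\ell,\ell+1,\ell+2,N\}$, and $3q-2\ell>N$.*

*Proof* We first find a maximizer, a mode $M$ of it, and a dual feasible $P$ for $M$ with at least four contacts, including $M$, $M+1$ and the support of the maximizer.

Call $(\mu_1,\mu_2)$ *generic* if every step vector with these moments has at least four nonzero entries. The other pairs lie on finitely many lines.

Suppose first that the moments are generic, and let $y$ be a maximizer. Let $t_-$ be its last negative position and $t_+$ its first positive position. Then $y$ is optimal for every mode $M$ with $t_-\le M<t_+$. The corresponding dual polynomials all interpolate $F$ on the support of $y$, so they coincide. Hence $P-F$ is both nonnegative and nonpositive strictly between $t_-$ and $t_+$. It thus vanishes at $t_-,\dots,t_+$, and $M=t_-$ works.

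For arbitrary moments, take a maximizer $x^*$. The distributions sharing a fixed mode with $x^*$ form an $n$-dimensional polytope. So $x^*$ is a limit of unimodal distributions with generic moments. Replace each of them by a maximizer for its own moments. Only finitely many pairs $(M,P)$ can arise, because $P$ interpolates $F$ at four points of $T$. Along a subsequence the pair is constant and the maximizers converge. The limit has the required moments, mode and support, and its value is at least that of $x^*$.

By reflection, assume $M\le q$. If $P$ has three contacts in $[0,q+1]$, they include $M$ and $M+1$. By the proof of Lemma 1 they are $\ell,\ell+1,\ell+2$ with $\ell\in\{M-1,M\}$. The other contacts maximize $F/P$, and hence $g_{\ell,\ell+1}$, over the integers of $[q+2,N]$. Since $J_\ell(\ell+1)=3q-2\ell-1$, we obtain (b) or (c).

Otherwise the contacts are $M,M+1,j,j+1$, and $P=\gamma(t-M)(t-M-1)(t-r)$ with $\gamma>0$. Here $P(M+2)>0$, so $r<M+2$. If $M\ge1$, then $P(M-1)<0$, so $r>M-1$. Put $z=j-q\ge2$ and $a=q-M$. The equality $g_{r,M}(j)=g_{r,M}(j+1)$ and (6) give
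$$z(z-a)=(2q-2r+1)a+1 .$$
This excludes $a=0$. From $r<M+2$ we get $z(z-a)>(2a-1)(a-1)$, so $z\ge2a$. From $r>M-1$ we get $z(z-a)<(2a+1)(a+1)$, so $z\le2a$. This is (a) with $\ell=M$. □

### 3.2 Closed-form formulas for the newsvendor

Fix $n$ and $\sigma$. We define a quantity $R(q,\mu)$ by means of two indices. Let $k$ be the largest nonnegative integer with $v(k)\le N$. If there is none, set $R(q,\mu)=-\infty$. Otherwise, solving a quadratic gives
$$k=\Big\lfloor 2\mu-n-\tfrac12+\sqrt{(n+\tfrac12-\mu)^2-3\sigma^2}\Big\rfloor .$$
Let
$$i=\max\Big\{0,\ \Big\lfloor q+\tfrac16-\sqrt{(q+\tfrac16-\mu)^2+\sigma^2}\Big\rfloor\Big\}.$$

- *Case 1.* If $3q-2k>N$, then
$$R(q,\mu)=\frac{3(n-q)(n+1-q)\,S_k}{2(n+1-k)(n-k)(n-1-k)}.$$
- *Case 2.* If $3q-2k\le N$, $v(i)\le3q-2i$ and $3\sigma^2\ge d_i(d_i-1)$, then, with $a=q-i$,
$$R(q,\mu)=\frac{(2a-1)\,S_i}{(3a-1)(3a-2)}.$$
- *Case 3.* If $3q-2k\le N$, $v(i)>3q-2i$ and $3\sigma^2\ge d_i(d_i+1)$, then, with $j=\lfloor v(i)\rfloor$,
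$$R(q,\mu)=\frac{d_i(j-q)}{j-i}\left[\frac{(j+1-v(i))(j-q-1)}{j-i-1}+\frac{(v(i)-j)(j-q+1)}{j-i+1}\right].$$

In all other situations, set $R(q,\mu)=-\infty$.

**Theorem 1** *Let $\sigma>0$, and let $q\in\{1,\dots,n-1\}$. The minimum expected profit over all unimodal demands on $\{0,\dots,n\}$ with mean $\mu$ and variance $\sigma^2$ is*
$$\Pi(q)=p\mu-cq-p\max\big\{R(q,\mu),\ \mu-q+R(n-q,\,n-\mu)\big\}.$$

*Proof* Let $\psi(h)=v(h)+2h-3q$. For $h<\mu$,
$$\psi(h)=3(\mu-q)+\tfrac12-\tfrac32d_h+\frac{3\sigma^2}{2d_h},$$
so $\psi(h+1)>\psi(h)+1$. Solving the quadratic inequality $\psi(h)\le1$ shows that the integer part in the definition of $i$ is the largest integer satisfying it. In particular $i<\mu$. Also $i\le q-1$, because $E[(X-q-\frac16)^2]>\frac1{36}$.

By (3), it suffices to prove that every finite value of $R$ is the expected shortage of a unimodal distribution, and that every $y$ in Lemma 2 has expected shortage $R(q,\mu)$.

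*Step 1: two constructions.*

(F1) If $h\ge0$, $h+3\le t\le N$ and $v(h)\le t\le v(h+1)$, then the solution (4) on $\{h,h+1,h+2,t\}$ is unimodal. Indeed, by (5),
$$y_t=\frac{3S_h}{(t-h)(t-h-1)(t-h-2)}\ge0,\qquad y_{h+2}=\frac{d_h(t-v(h))}{t-h-2}\ge0,$$
$$y_h=-\frac{\Lambda(h+1,h+2,t)}{2(t-h)}\le0 .$$
For the last inequality, use the first expression in (5) if $h+1\ge\mu$, and the second otherwise. Whatever the sign of $y_{h+1}$, (2) holds with mode $h$ or $h+1$.

(F2) If $h\ge0$, $v(h)\le N$ and $3\sigma^2\ge d_h(d_h+1)$, then the solution on $\{h,h+1,j,j+1\}$ with $j=\lfloor v(h)\rfloor\ge h+2$ is unimodal. Here
$$y_j=\frac{2d_h(j+1-v(h))}{(j-h)(j-h-1)}\ge0,\qquad y_{j+1}=\frac{2d_h(v(h)-j)}{(j+1-h)(j-h)}\ge0,\tag{8}$$
and $y_{j+1}=0$ if $j=N$. The equation $L(t-h-1)=1$ gives $-y_h\ge1-2d_h/(j-h)$. The variance condition gives $v(h)-h\ge2d_h+1$, so $j-h>2d_h$ and $y_h<0$. Again (2) holds with mode $h$ or $h+1$.

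*Step 2: finite values of $R$ are attained.*

In Case 1 we have $k<q-1$, since $N\ge q+2$. Construction (F1) applies with $h=k$ and $t=N$, and its value is $y_NF(N)=R(q,\mu)$.

In Cases 2 and 3, $\psi(k+1)>N+2k+2-3q\ge2$, so $i\le k$.

In Case 3, $d_i^2\le3\sigma^2$, so $v(i)\le v(k)\le N$. Construction (F2) applies with $h=i$. As $j\ge3q-2i\ge q+2$, its value is $y_j\tilde F(j)+y_{j+1}\tilde F(j+1)$, which equals $R(q,\mu)$ by (8).

In Case 2, put $j=3q-2i$. Since $\psi(i+1)>1$, we have $v(i+1)>j-1$. We claim that $j\le N$. This is assumed if $i=k$. If $i<k$, then $3\sigma^2\ge d_{i+1}(d_{i+1}+1)$, so $j-1<v(i+1)\le v(k)\le N$.

If $v(i+1)\ge j$, apply (F1) with $h=i$ and $t=j$. Otherwise apply (F2) with $h=i+1$. Either way, the support lies in $\{i,i+1,i+2,j-1,j\}$. On this set $F$ agrees with
$$P(t)=\frac{2a-1}{3(3a-1)(3a-2)}(t-i)(t-i-1)(t-i-2).\tag{9}$$
The value is therefore $L(P)=R(q,\mu)$.

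*Step 3: the vectors of Lemma 2 have value $R$.*

Represent $y$ as in Lemma 2 with $\ell$ as large as possible. By (P1), $v(\ell)\le N$. So $k$ exists and $\ell\le k$.

In form (a), (P1) gives $j\le v(\ell)\le j+1$, and (P2) gives $3\sigma^2\ge d_\ell(d_\ell+1)$. Thus $3q-2k\le3q-2\ell\le v(\ell)\le N$. Moreover $\psi(\ell)\ge0$, and either $\ell=0$ or $\psi(\ell)\le1$. Hence $i=\ell$. If $\psi(\ell)>0$, Case 3 applies, and (8) gives the value. If $\psi(\ell)=0$, then $j=3q-2\ell$ and $y_{j+1}=0$. Then Case 2 applies, and (9) gives the value.

In forms (b) and (c), put $t_0=j-1$ and $t_0=N$, respectively. We claim that $v(\ell+1)>t_0$. This is clear if $\ell+1\ge\mu$. Otherwise, by (5),
$$2d_{\ell+1}\big(v(\ell+1)-t_0\big)=\sum_t y_t(t-\ell-1)(t-\ell-2)(t-t_0),$$
and every term on the right is nonnegative.

If all these terms vanish, $y$ is supported on $\{\ell+1,\ell+2,t_0\}$ and has mode $\ell+1$. Since $\sigma>0$, we have $t_0>\ell+2$, so $\ell+1\le q-1$ in form (b). The same inequality holds in form (c), because $3q-2\ell>q+2$. Put $j'=3q-2(\ell+1)$. Either $t_0\in\{j',j'+1\}$, or $t_0=N<j'$. So $y$ has form (a) or (c) with index $\ell+1$. This contradicts the choice of $\ell$ and proves the claim.

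In form (b) we now have $\psi(\ell)\le0$ by (P1), and $\psi(\ell+1)>1$. Hence $i=\ell$. Also $3q-2k\le j\le N$, and (P2) with $e=\ell+1$ gives $3\sigma^2\ge d_\ell(d_\ell-1)$. So Case 2 applies, and (9) gives the value.

In form (c), $v(\ell)\le N<v(\ell+1)$, and convexity of $v$ gives $k=\ell$. So Case 1 applies, and the value is $y_NF(N)$. □

The interior bound of Ninh et al. on the expected shortage has the form $S_i/(2(2a-1))$, with their own choice of $i$. For equal indices, Case 2 multiplies it by
$$\frac{2(2a-1)^2}{(3a-1)(3a-2)}.$$
This factor decreases from $1$ to $8/9$, the constant that appears in the continuous theory (Li et al. 2018).

**Corollary 1** *If $\sigma>3/2$ and $q\in\{1,\dots,n-1\}$, then $\Pi(q)$ is strictly larger than the minimum expected profit over all distributions on $\{0,\dots,n\}$ with the same mean and variance.*

*Proof* The unrestricted problem has an optimal dual polynomial of degree at most two that majorizes $(t-q)_+$ on $\{0,\dots,n\}$. It is neither $0$ nor $t-q$, so it has at most two contacts on each side of $q$. Every unrestricted worst case thus has at most four atoms. If one were unimodal, its atoms would be consecutive, which forces $\sigma\le3/2$. □

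We turn to a prescribed mode $M\le q$. For each $e\in\{M,M+1\}$ with $s_e>0$, define
$$v_e(u)=\alpha_e+\frac{s_e^2}{\alpha_e-u}\quad(u<\alpha_e),\qquad v_e(u)=\infty\quad(u\ge\alpha_e).$$
The function $v_e$ is strictly increasing where finite, and $J_e$ is nonincreasing. Hence $\{u\le q: v_e(u)\le J_e(u)\}$ is a half-line $(-\infty,u_e]$. Put $i_e=\lfloor u_e\rfloor$. By (6), $u_e$ is either $q$ or a root of the nontrivial equation
$$\big[(\alpha_e-q)(\alpha_e-u)+s_e^2\big]\big[(\alpha_e+u-2q)(\alpha_e-u)+s_e^2\big]=(\alpha_e-u)^2\big[(2q-2e+1)(q-u)+1\big],$$
which has degree at most three.

Consider the following sets, where $i$ and $t$ are integers and $e$ ranges over the values just described.

- (I) $\{i,i+1,j,j+1\}$, where $i<\mu$, $|i-\mu+\sqrt3\,\sigma|\le\frac32$ and $j=\lfloor v(i)\rfloor$.
- (II) $\{e,i,j,j+1\}$, where $i\in\{0,e-1,e+1,i_e,i_e+1,i_e+2\}$, $i<\alpha_e$ and $j=\lfloor v_e(i)\rfloor$.
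- (III) $\{e,i,i+1,t\}$, where $i\in\{i_e,i_e+1\}$, $i\le q$ and $J_e(i)\le t\le J_e(i)+1$.
- (IV) $\{e,i,i+1,N\}$, where $i=\lfloor\alpha_e-s_e^2/(N-\alpha_e)\rfloor$.

There are at most $4+2(6+4+1)=26$ sets. If a set has fewer than four distinct elements, complete it arbitrarily. Call it *admissible* if the vector (4) vanishes outside $T$ and satisfies $\varepsilon_ty_t\ge0$.

**Theorem 2** *Let $\sigma>0$, $q\in\{1,\dots,n-1\}$ and $M\le q$. The minimum expected profit over demands on $\{0,\dots,n\}$ with mean $\mu$, variance $\sigma^2$ and mode $M$ is*
$$\Pi_M(q)=p\mu-cq-p\max_B\sum_{t\in B}\frac{F(t)\,\Lambda(B\setminus\{t\})}{\prod_{b\in B\setminus\{t\}}(t-b)},$$
*where $B$ ranges over the admissible sets in* (I)–(IV). *For $M>q$, the same formula applies to the reflected data through* (3).

*Proof* Every admissible set gives a feasible distribution. It remains to show that an optimal $y$ is supported on a listed set. Take one supported on a dual feasible basis, with dual polynomial $P$. Since $y$ has a negative entry, Lemma 1 applies.

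*Form (C), or $s_e=0$.* If $s_e=0$ for some $e$, then $y$ has two nonzero entries and $X$ is uniform. In this case, as in form (C), there are $i$ and $j\ge i+2$ such that $y$ is supported on $\{i,i+1,j,j+1\}$, with $y_i,y_{i+1}\le0\le y_j,y_{j+1}$.

Then $X$ is distributed as the nearest integer to a variable $W$ that is uniform on a real interval. The left endpoint $w=E[W]-\sqrt3\,\sigma_W$ of this interval satisfies $|w-i|\le\frac12$. Now
$$(\mu-E[W])^2+(\sigma-\sigma_W)^2\le E[(X-W)^2]\le\tfrac14 .$$
By the Cauchy–Schwarz inequality, $|w-\mu+\sqrt3\,\sigma|\le1$. By (P1), $j\le v(i)\le j+1$, and $y_j=0$ if $v(i)=j+1$. So $y$ is supported on a set in (I).

From now on, $s_M$ and $s_{M+1}$ are positive. We use the following consequence of (P2). Suppose $y$ is supported on $\{e,i,j,j+1\}$ with $i<j$. Then $i<\alpha_e$, and the numbers $(t-i)\lambda_t/(\alpha_e-i)$ form a probability vector on $\{j,j+1\}$ with mean $v_e(i)$. Hence
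$$j\le v_e(i)\le j+1,\quad\text{and the support lies in }\{e,\ i,\ \lfloor v_e(i)\rfloor,\ \lfloor v_e(i)\rfloor+1\}.\tag{10}$$

*Form (B).* If $i\in\{0,e-1,e+1\}$, then (10) gives a set in (II). Otherwise write $P=\gamma(t-e)(t-i)(t-r)$ with $\gamma>0$. Dual feasibility gives $P(t)/(t-e)\ge0$ at $t=i\pm1$, so $i-1\le r\le i+1$. The contacts at $j$ and $j+1$ give
$$\frac{F(j+1)/(j+1-e)}{F(j)/(j-e)}=\frac{(j+1-i)(j+1-r)}{(j-i)(j-r)},$$
and the right side increases with $r<j$.

Comparison with $r=i-1$ yields $j\le J_e(i-1)$. Since $j\ge q+2$, this also shows that $i\le q$. Comparison with $r=i+1$ then yields $j\ge J_e(i)$.

By (10), $v_e(i)\ge J_e(i)$, so $i\ge i_e$. By (10) and (7),
$$v_e(i-2)<j+1\le J_e(i-1)+1\le J_e(i-2),$$
so $i\le i_e+2$. The support again lies in a set in (II).

*Form (A).* Here $\lambda$ is supported on $\{i,i+1,t\}$, and $i<\alpha_e$. If $Z$ has distribution $\lambda$, then
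$$E[(Z-i)(Z-t)]\le0\le E[(Z-i-1)(Z-t)].$$
These inequalities give $v_e(i)\le t\le v_e(i+1)$.

If $t=N$, then $i\le\alpha_e-s_e^2/(N-\alpha_e)\le i+1$, and equality on the right forces $y_i=0$. So the support lies in the set (IV).

Let $t<N$. Since $t$ maximizes $g_{e,i}$ over the integers of $[q+2,N]$, we have $J_e(i)\le t\le J_e(i)+1$. If $i+1\le i_e$, then
$$q+2\le t\le v_e(i+1)\le J_e(i+1)<J_e(i)\le t,$$
where the strict inequality comes from (7). This is impossible, so $i\ge i_e$.

Outside the exception in (7), we have $v_e(i-1)<t\le J_e(i-1)$. Thus $i\le i_e+1$, and the basis belongs to (III).

The exception requires $M=q$, $e=q+1$, $i=q-1$ and $t=q+2$. In that case apply (10) with $e=q$, $i=q-1$ and $j=q+1$ to obtain a set in (II). □

Both $\Pi$ and $\Pi_M$ are minima of concave functions of $q$. A maximin integer order is therefore found by bisection on successive differences, with $O(\log n)$ evaluations of the formulas.

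### 3.3 Higher moments

Now let $1\le m<n$, prescribe a mode $M$, and allow $q$ to be real. Let $\Gamma$ be the set of values of the two *unknown* moments $(\mu_{m+1},\mu_{m+2})$ over the polytope (2). It is a convex polygon, possibly reduced to a segment or a point.

**Theorem 3** *Under these assumptions, the following statements hold.*

1. *Each vertex of $\Gamma$ comes from exactly one feasible distribution. The distributions at adjacent vertices are joined by an edge of the polytope* (2).
2. *There are at most $n+5$ such distributions. Each is the unique solution of one of these problems: maximize $|x_{t-1}-x_t|$ for some $t\in T$; minimize $x_M$; maximize $\mu_{m+1}$; minimize $\mu_{m+1}$.*
3. *For every real $q$, both the minimum and the maximum of the expected profit are attained among these distributions.*

*Proof* For a basis $B$, put $\omega(t)=\prod_{b\in B}(t-b)$, and let $\kappa(t)=\varepsilon_t\operatorname{sign}\omega(t)$ on $T\setminus B$. Call $B$ *canonical* if it supports a feasible vector $y^B$ and $\kappa$ changes sign at most once.

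*Part 1.* By (1), a nonzero linear form in $(\mu_{m+1},\mu_{m+2})$ equals $\sum y_tH(t)$ for a polynomial $H$ of degree $m+2$ or $m+3$. Minimize it, and let $B$ be an optimal basis with dual polynomial $P$. Then $\varepsilon(H-P)\ge0$ on $T$, and $H-P=\omega A$ with $A$ nonzero and affine. So $B$ is canonical.

All minimizers are supported on the at most $m+3$ roots of $H-P$. The optimal face thus has dimension at most one, and $\mu_{m+1}$ is injective on it. This proves Part 1, and shows that every vertex of $\Gamma$ comes from a canonical basis.

Conversely, let $B$ be canonical. Choose an affine $A$ with $\kappa A>0$ on $T\setminus B$. Then $y^B$ is the unique minimizer of $\sum y_t\omega(t)A(t)$. Up to a constant, this is a linear form in $(\mu_{m+1},\mu_{m+2})$, so $y^B$ gives a vertex of $\Gamma$.

*Part 2.* Let $B$ be canonical. If $\kappa$ is constant, then $y^B$ is the unique minimizer or maximizer of $\sum y_t\omega(t)$. This sum equals $(m+2)\mu_{m+1}$ plus a constant.

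Otherwise, let the sign change occur between consecutive elements $t_1<t_2$ of $T\setminus B$. Suppose first that $t_2>t_1+1$. Take $b=t_1+1$ if $t_1\ne M$, and $b=t_2-1$ if $t_1=M$. Then $b\in B$ has the same value of $\varepsilon$ as its neighbor $t_1$ or $t_2$, respectively.

Let $\omega_b(t)=\omega(t)/(t-b)$. The function $\varepsilon\omega_b$ has one strict sign on $(T\setminus B)\cup\{b\}$ and vanishes on the rest of $T$. For every feasible $y$, the terms of $L(\omega_b)=\sum y_t\omega_b(t)$ therefore have one sign. Hence $|y_b|\le|L(\omega_b)/\omega_b(b)|$, with equality only for $y^B$.

Suppose next that $t_2=t_1+1$. Then $t_1=M$, and $\omega$ has constant sign on $T\setminus B$. By feasibility, $B$ has elements on both sides of $M+\frac12$. Let $\chi$ be the indicator of $t>M$, and let $P$ of degree at most $m+1$ interpolate $\chi$ on $B$.

Rolle's theorem places a root of $P'$ between any two consecutive elements of $B$ on the same side. This accounts for all $m$ roots of $P'$. Hence $0<P(M)<P(M+1)<1$, and on each side $\chi-P$ vanishes and changes sign exactly at the elements of $B$. Since $\omega$ has constant sign on $T\setminus B$, we get $\varepsilon(\chi-P)>0$ there. Consequently
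$$x_M=\sum y_t\chi(t)\ge L(P),$$
with equality only for $y^B$. In total there are $(n+2)+1+2$ problems.

*Part 3.* By continuity, we may assume that $q$ is not an integer. Let $\Delta$ denote the forward difference. Then $\Delta^3F(t)=(1-|t+1-q|)_+$, an expression that is positive at two consecutive integers $b,b+1$ and zero at all others.

Let $A$ be the affine function equal to its reciprocal at $b$ and $b+1$, and put
$$Q_\eta(t)=A(t)+(t-b)(t-b-1)/\eta .$$
For small $\eta>0$, $Q_\eta$ is positive on $T$. Define $F_\eta$ by $\Delta^3F_\eta=1/Q_\eta$, with the same first three values as $F$. Then $F_\eta\to F$ on $T$ as $\eta\to0$. As there are finitely many bases, it suffices to show that every optimal basis $B$ for $\pm F_\eta$ is canonical.

For such a basis there is a polynomial $P$ of degree at most $m+1$ such that $h=\pm(P-F_\eta)$ vanishes on $B$ and satisfies $\varepsilon h\ge0$. Suppose $\kappa$ alternates at three points. Then $h$ weakly alternates in sign on the $m+5$ points formed by these and $B$.

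If a sequence weakly alternates on $r$ points, its difference weakly alternates on $r-1$ points. So $\Delta^3h$ weakly alternates on $m+2$ points, and so does the polynomial $Q_\eta\Delta^3P-1$, which has degree at most $m$. Its divided difference on these points is zero and is a sum of terms of one sign. The polynomial therefore vanishes at all $m+2$ points, hence identically. This is impossible, because $Q_\eta$ has degree two. □

Thus one circuit of at most $n+5$ edges, traced by the parametric simplex method of Gass and Saaty (1955), serves all order quantities, prices and costs.

## 4 Numerical example

Take $n=10$, $\mu=4$ and $\sigma^2=4$. Table 1 compares the exact worst-case expected shortages.

**Table 1** Largest value of $E[(X-q)_+]$

| $q$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| No shape information | 16/5 | 12/5 | 8/5 | 1 | 3/5 | 2/5 | 2/7 | 4/21 | 2/21 |
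| Unimodal (Theorem 1) | 108/35 | 79/35 | 53/35 | 92/105 | 15/28 | 5/14 | 3/14 | 3/28 | 1/28 |

For $q\ge5$, a unimodal worst case is $x_3=3/4$ and $x_4=\dots=x_{10}=1/28$. For $q\le3$, the reflected term is the larger one, and a worst case is $x_0=\dots=x_4=3/35$ and $x_5=x_6=2/7$.

With $p=1$ and $c=0.8$, no order guarantees a positive profit without shape information. Under unimodality, ordering two units guarantees $1/7$.

If the mode is known to be $4$, the shortage bound at $q=5$ falls further, to $1/2$. It is attained on the set $\{1,2,5,10\}$ from (III), by $x_2=x_3=x_4=1/4$ and $x_5=\dots=x_9=1/20$. The dual feasible polynomial $(t-1)(t-2)(t-5)/36$ confirms optimality.

## 5 Discussion

Theorems 1 and 2 give closed-form sharp stop-loss bounds for discrete unimodal demand with known mean and variance, at integer order quantities. This answers the question of Ninh et al. (2019) for both an unknown and a prescribed mode. The same formulas bound stop-loss premiums of integer-valued risks, and they extend by scaling to any equally spaced support.

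Several questions remain. The maximin order is obtained here by bisection, and a direct formula would be useful. For three or more moments, Theorem 3 identifies the extremal distributions but does not express them in radicals. Finally, the minimax regret criterion leads to stop-loss functions with two retention levels, which our results do not cover.
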